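# Defending Informative Conclusions Against Hyperparameter Deception, and What It Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooper et al. defend random search against an adversary who chooses the search distribution and reruns experiments for time $t$. Their defense concludes only what every repetition supports, so it may conclude nothing. We ask what a defense costs when it must say something, such as a narrow error bar or a shortlist of algorithms. We study the worst case in their single-log model. The allowable search distributions have likelihood ratio at most $\Gamma>1$, and the reasoner knows $\Gamma$ but not which distributions are allowable.

Every finite reporting requirement either needs one round, needs $\Theta(t)$ rounds, or needs $\Theta(\Gamma^r\log(1+t/\Gamma^r))$ rounds for an integer $r\ge1$, with constants depending on the requirement. We characterize $r$, show that every value occurs, and show that the existence of a sublinear defense is undecidable. For error bars of width $1/n$ computed from scores in $[0,1]$, we find the exact leading constant as $t\to\infty$; the exponent of $\Gamma$ is $\lceil n/2\rceil$. For shortlists of $k\ge\sqrt{2m}$ out of $m$ algorithms, the exponent drops from 2 to 1 at $k=(1/4+o(1))m$.

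## 1 Introduction

An empirical comparison in machine learning has two stages. First we run hyperparameter optimization (HPO), and then we turn its output into a claim. The claim can depend on how the search was configured: reasonable search spaces have supported conflicting comparisons of the same optimizers [2, 3].

Cooper, Lu, Forde and De Sa [1] call this *hyperparameter deception*. They imagine a demon who configures the search, reruns it, and shows us whichever log it likes. A reasoner is *$t$-non-deceptive* if there is no claim that the demon can make it accept, and can also make it reject, in expected time $t$. Their defense repeats the experiment $R$ times and keeps the unanimous conclusions. They prove that $R=O(\sqrt t)$ suffices, and leave efficient defenses for other purposes to be designed case by case.

Unanimity gets its safety by abstaining. If the observed accuracies range from 10% to 92%, the narrowest interval it endorses is that whole range. If every algorithm wins once, it eliminates none. So we ask: which informative conclusions can be defended, and at what cost?

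**We show that this cost follows a single law, governed by one combinatorial invariant of what the reasoner must report.** When the invariant is finite, the demon's computing time enters only logarithmically. Its freedom to choose the search distribution enters through an integer power, which can be arbitrarily large. As in [1], our guarantees concern the consistency of conclusions and make no promise about their truth. In summary, we:

- Formalize the obligation to be informative as a *reporting standard* (Section 3).
- Determine the optimal worst-case cost of every finite standard up to constant factors, jointly in $t$ and $\Gamma$. We also show that no algorithm can tell which standards have sublinear cost (Section 4).
- Construct optimal defenses for error bars and shortlists, with an exact asymptotic constant for the former and a sharp threshold for the latter (Section 5).

## 2 Preliminaries: Problem Intuition and the Rerunning Demon

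A *round* draws hyperparameters (HPs) from a search distribution, trains, and records a *verdict*, such as a score or the name of the winning algorithm. It takes unit time. A *log* consists of $R$ independent rounds. The search distribution is selected by a hyper-hyperparameter (hyper-HP) $c\in\mathcal C$.

**Definition 1.** Two distributions are *$\Gamma$-close* if each is at most $\Gamma$ times the other on every event. A *$\Gamma$-bounded task* is a family $(x^c)_{c\in\mathcal C}$ of pairwise $\Gamma$-close verdict distributions.

The assumption in [1] is that search distributions have Rényi-$\infty$ divergence at most $\gamma$. This gives a $\Gamma$-bounded task with $\Gamma=e^\gamma$. Every $\Gamma$-bounded task arises this way, by letting the HP itself be the verdict. If a round contains $K$ trials, our upper bounds apply with $\Gamma=e^{\gamma K}$.

We use the conventions of the proof of Theorem 1 in [1]. The demon starts with no logs and has unlimited fresh seeds. Its runs are independent, and it pays for each in full. The reasoner draws nontrivial conclusions only from a single complete log. Any coins the reasoner uses are generated with that log.

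**An example in which precision is expensive.** Suppose training either diverges, with score 0, or converges, with score 1. We must report an interval inside the range of observed scores. Put $q=1/(\Gamma+1)$, and consider four search distributions with convergence probabilities
$$q/\Gamma,\qquad q,\qquad 1-q,\qquad 1-q/\Gamma .$$
Consecutive distributions are $\Gamma$-close, so any consecutive pair could be the demon's options.

If $R\ll\Gamma^2$, the first distribution usually produces only zeros, which forces the report $\{0\}$. Likewise, the last usually forces $\{1\}$. To avoid a contradiction, the two middle reports must bridge the gap from 0 to 1. This suggests that any width below $1/2$ needs on the order of $\Gamma^2$ rounds. The following sections make this intuition precise and show that chains of this kind determine the cost in general.

## 3 Reporting Standards

Let $W$ be a finite set of possible answers. We identify a formula with the set $A\subseteq W$ on which it holds. The beliefs of a consistent, logically closed reasoner are described by a nonempty set $S\subseteq W$: it believes $A$ exactly when $S\subseteq A$. We call $S$ its *report*. Two reports contradict one another exactly when they are disjoint.

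**Definition 2.** A *finite reporting standard* consists of verdicts $[m]=\{1,\dots,m\}$, a finite set $W$, and a nonempty family $\mathcal A(X)$ of acceptable reports for each nonempty $X\subseteq[m]$. We require $\mathcal A(X)\subseteq\mathcal A(Y)$ whenever $X\subseteq Y$.

An *$R$-round reasoner* is a possibly randomized map from sequences of $R$ verdicts to reports. Its report must lie in $\mathcal A(X)$, where $X$ is the set of verdicts that occurred.

For example, let $W=[m]$ be a set of algorithms, and let each verdict name a winner. The *$k$-shortlist standard* accepts the nonempty subsets of $X$ with at most $k$ elements. When $k=m$, the reasoner may report $X$ itself, which is the unanimity defense.

**Framing the demon's options.** In the logic of [1], deception is the formula $\Diamond_t\mathcal Bp\wedge\Diamond_t\mathcal B\neg p$. Here $\Diamond_t\mathcal Bp$ says that some strategy produces belief in $p$ with probability one, in expected time at most $t$. The following restatement is implicit in [1].

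**Lemma 1.** *An $R$-round reasoner is $t$-deceptive on a task if and only if there are a formula $A$ and hyper-HPs $c,c'$ such that*
$$\mathbb P_c(S\subseteq A)\ge R/t\qquad\text{and}\qquad\mathbb P_{c'}(S\cap A=\emptyset)\ge R/t .$$

*Proof.* We may assume $A\ne\emptyset,W$. If a run succeeds with probability at least $R/t$, repeating it until success takes expected time at most $t$. Conversely, suppose every choice succeeds with probability below $R/t$. A strategy with at most $t/R$ expected runs then has fewer than one expected success, so it cannot succeed almost surely. ∎

**Definition 3.** The *cost* $R^*(\Gamma,t)$ of a standard is the least $R\ge1$ for which some $R$-round reasoner is $t$-non-deceptive on every $\Gamma$-bounded task.

We always have $R^*\le\lfloor t\rfloor+1$, because the demon cannot afford a log of that length. A useful defense must cost much less.

## 4 A Law for the Cost of Defense

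**Why not existing notions of stability?** Replicability [4] and list replicability [5, 6] compare runs on the same distribution, whereas our demon changes the distribution. The closest notion is that of Soloff, Barber and Willett [7], whose set-valued outputs must intersect when score vectors are close in Euclidean distance. Our perturbations are multiplicative, as in sensitivity analysis [8]. They can be large, and more data does not shrink them.

**Why orders of magnitude?** The demon can move a verdict's probability by one power of $\Gamma$. We therefore record frequencies on that scale.

### 4.1 Expressing a standard's difficulty as depth

**Informally**, we assign level $d$ to the most common verdicts, level $d-1$ to those about $\Gamma$ times rarer, and so on. Unseen verdicts get level 0. The demon can shift every level by one. **Formally:**

**Definition 4.** For $d\ge1$, the set of *profiles* is
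$$Q_d=\{a\in\{0,\dots,d\}^m:\ \max_i a_i=d\}.$$
Profiles $a,b$ are *adjacent* if $\|a-b\|_\infty\le1$. A *$d$-level rule* assigns a report $f(a)\in\mathcal A(\operatorname{supp}a)$ to each profile, so that adjacent profiles receive intersecting reports. The *depth* $\rho$ of the standard is the least $d$ for which such a rule exists, or $\infty$ if there is none.

Depth involves neither $t$ nor $\Gamma$, yet it determines how the cost depends on both.

**Theorem 1.** *Fix a finite reporting standard of depth $\rho$. For all $\Gamma>1$ and $t\ge1$,*
$$
R^*(\Gamma,t)=
\begin{cases}
1,&\rho=1,\\[2pt]
\Theta\!\left(\Gamma^{\rho-1}\ln\!\left(1+t/\Gamma^{\rho-1}\right)\right),&2\le\rho<\infty,\\[2pt]
\Theta(t),&\rho=\infty.
\end{cases}
$$
*The constants depend only on the standard. The lower bounds also hold for reasoners that see the search distribution and the sampled HPs, provided one reasoner must work for every family of pairwise $\Gamma$-close search distributions.*

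We prove the upper bounds in Appendix A. The lower bounds use a construction in the spirit of packing arguments from differential privacy [9].

*Proof of the lower bounds.* Fix a $t$-non-deceptive $R$-round reasoner and an integer $1\le d<\rho$. Put $N=|\mathcal A([m])|$ and $\beta=\max\{\sqrt\Gamma,\Gamma/m\}$. For $a\in Q_d$, define
$$x^a_i=\beta^{a_i}/Z_a,\qquad Z_a=\sum_i\beta^{a_i}\in[\beta^d,m\beta^d].$$
For adjacent $a,b$, we have $x_i^a/x_i^b\le\beta\min\{\beta,m\}\le\Gamma$. So $\{x^a,x^b\}$ is a $\Gamma$-bounded task.

Under $x^a$, a verdict lies in $\operatorname{supp}a$ with probability at least $(1+m\beta^{-d})^{-1}\ge e^{-1/H}$, where $H=\beta^d/m$. If all $R$ verdicts do, the report belongs to $\mathcal A(\operatorname{supp}a)$. Hence some $f(a)\in\mathcal A(\operatorname{supp}a)$ is reported with probability at least $e^{-R/H}/N$.

Since $d<\rho$, there are adjacent $a,b$ with $f(a)\cap f(b)=\emptyset$. Lemma 1, applied with $A=f(a)$, gives
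$$Re^{R/H}>t/N.\tag{1}$$
If $\rho=\infty$, letting $d\to\infty$ yields $R\ge t/N$. Otherwise take $d=\rho-1$, so that $H=\Theta(\Gamma^{\rho-1})$. Since $e^{2z}\ge1+ze^z$ for $z\ge0$, inequality (1) gives
$$R>\frac H2\ln\!\left(1+\frac{t}{NH}\right).$$
The function $H\ln(1+t/H)$ is increasing in both variables and homogeneous of degree one. Changing either variable by a constant factor therefore changes it by at most a constant factor, which gives the stated bound.

Finally, realize $x^a$ as a search distribution on $[m]$ whose HP is the verdict. Showing this distribution to the reasoner changes nothing in the argument, because $f(a)$ was already allowed to depend on $a$. ∎

### 4.2 Which exponents occur

For $m\ge2$, the $m$-shortlist standard has depth 2, witnessed by the unanimity rule $f(a)=\operatorname{supp}a$. In this case, a logarithmic upper bound can already be extracted from the calculation in the appendix of [1].

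**Using our example to find the other exponents.** Take two verdicts, "diverged" and "converged", and let $W=\{0,1/n,\dots,1\}$. Unanimous logs must receive $\{0\}$ or $\{1\}$, respectively. Other logs may receive any one point or any two consecutive points.

The shortest chain of intersecting reports from $\{0\}$ to $\{1\}$ has $n+1$ steps. The distance from $(d,0)$ to $(0,d)$ in $Q_d$ is $2d-1$. So a rule requires $2d-1\ge n+1$. This condition also suffices: assign reports along the chain according to distance from $(d,0)$, stopping at $\{1\}$. Thus $\rho-1=\lceil n/2\rceil$, and **every positive integer occurs as an exponent.**

### 4.3 Recognizing when a sublinear defense exists

**Theorem 2.** *A finite standard has finite depth if and only if there is a continuous map $g$ from verdict distributions to report distributions such that the support of each $g(x)$ is a pairwise intersecting subfamily of $\mathcal A(\operatorname{supp}x)$.*

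*For any fixed $\Gamma>1$, it is undecidable whether a given finite standard has cost $O(\log t)$ or $\Theta(t)$ as $t\to\infty$, even with only three verdicts.*

The proof is in Appendix A. Conditions of this form are familiar from wait-free distributed computing [10], where the required fineness of a subdivision measures time complexity [11]. The undecidability argument adapts the loop construction of Gafni and Koutsoupias [12] and Herlihy and Rajsbaum [13]. Theorem 1 is what makes it apply to defenses.

**To summarize:** a nontrivial finite standard is either as expensive to defend as to attack, up to a constant, or it has an integer exponent. For fixed $\Gamma>1$, an intermediate rate such as $\sqrt t$ is never optimal.

## 5 Constructing Optimal Defenses

We now treat two common kinds of report in more detail. The proofs are in Appendix B.

**Defended error bars.** Let verdicts be real scores in $[0,1]$, and let formulas be Borel subsets of $[0,1]$. The reasoner sees only the scores. It must report a closed interval of length at most $1/n$ that lies between the smallest and largest observed score. This standard is not finite, but Lemma 1 and Definition 3 apply unchanged. The requirement resembles approximate agreement [14].

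Write $\mathrm{kl}(u\|x)$ for the relative entropy between Bernoulli distributions. **Informally**, two observed frequencies are linked if the demon can produce both at a given exponential cost. **Formally:**

**Definition 5.** Frequencies $u,v\in[0,1]$ are *$E$-linked* if there are $\Gamma$-close Bernoulli distributions with parameters $x,y$ such that $\mathrm{kl}(u\|x)\le E$ and $\mathrm{kl}(v\|y)\le E$. Let $E_n(\Gamma)$ be the infimum of those $E$ for which there is a chain $0=u_0,u_1,\dots,u_n=1$ whose consecutive terms are $E$-linked.

**Theorem 3.** *Fix an integer $n\ge1$ and $\Gamma\ge1$. As $t\to\infty$, the cost of error bars of width $1/n$, computed from scores in $[0,1]$, is*
$$R^*(\Gamma,t)=(1+o(1))\,\frac{\ln t}{E_n(\Gamma)}.$$
*Moreover, for all such $n$ and $\Gamma$,*
$$\frac{\sigma^2}{8}\le\frac1{E_n(\Gamma)}\le8\sigma^2,\qquad\text{where }\ \sigma=\sum_{j=1}^{\lceil n/2\rceil}\Gamma^{j/2}.$$

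When $\Gamma=1$, the demon can only rerun, and we recover the familiar rate $n^2\ln t$. For any fixed $\Gamma>1$, the coefficient grows exponentially in $n$. At width $0.01$, it is at most $2\times10^4$ when $\Gamma=1$ and exceeds $10^{15}$ when $\Gamma=2$.

The optimal defense is a form of Moulin's generalized median [15].

> **Algorithm 1: Defended error bars**
>
> **Require:** $R$ scores and a parameter $0<E<E_n(\Gamma)$.
>
> 1. Set $u_0=0$. For $j=1,\dots,n$, let $u_j$ be the largest frequency that is $E$-linked to $u_{j-1}$.
> 2. For $s\in[0,1)$, let $F(s)$ be the fraction of scores exceeding $s$, and put $j(s)=\lfloor ns\rfloor+1$.
> 3. Let $L$ be the least $s$ with $F(s)<u_{j(s)}$. Let $U$ be the least $s$ with $F(s)\le u_{j(s)-1}$. In either case, use 1 if there is no such $s$.
> 4. Report $[L,U]$.

**Defended shortlists.** Lists containing more than half of the algorithms always intersect, so one might expect the cost of the $k$-shortlist standard to change at $k=m/2$. It changes at one quarter.

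**Theorem 4.** *For all sufficiently large $m$, the $k$-shortlist standard has*

- *depth 2 if $k\ge m/4+7m^{2/3}$;*
- *depth 3 if $\sqrt{2m}\le k<m/4$.*

*Its cost is therefore $\Theta(\Gamma\ln(1+t/\Gamma))$ in the first range and $\Theta(\Gamma^2\ln(1+t/\Gamma^2))$ in the second, for $\Gamma>1$ and $t\ge1$, with constants depending on $m$.*

**Removing the exponent with a reference distribution.** Theorem 1 shows that disclosing the search distribution does not improve the worst-case rate. Agreeing on a reference distribution beforehand can.

**Proposition 5.** *Fix a finite standard of finite depth. Suppose the reasoner sees the search distribution $\mu$ and the sampled HPs. Suppose it also knows a fixed distribution $\mu_0$ with $\mu_0\le\Gamma\mu$ for every allowable $\mu$. Then, for $t\ge1$, $O(\Gamma\ln(2t))$ rounds suffice for $t$-non-deception.*

## 6 Conclusion and Practical Takeaways

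The cost of defending against hyperparameter deception depends on what the reasoner is required to say. For finite standards, that dependence is captured up to constants by depth. Our results are worst-case statements in the single-log model, and do not cover a demon that can splice logs or abandon runs at a discount. Within that model, they suggest the following:

- **Choose the precision of a claim together with the freedom allowed in the search.** For error bars, moving from $\Gamma=1$ to any fixed $\Gamma>1$ changes the dependence on precision from quadratic to exponential.
- **Fix a reference search distribution in advance.** For every finite standard of finite depth, this reduces the exponent of $\Gamma$ to at most one. Disclosure alone does not.
- **Expect to design defenses individually.** A rule with a given number of levels can be sought by finite search, but no procedure decides whether some number of levels will work.

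## A Section 4 Appendix: Proving the Cost Law

### A.1 The upper bounds in Theorem 1

For $\rho=\infty$, use $R=\lfloor t\rfloor+1$. For $\rho=1$, all profiles in $Q_1$ are adjacent. Applying a 1-level rule to the indicator vector of a single verdict therefore never gives contradictory reports.

Now let $d=\rho\ge2$ be finite, and let $f$ be a $d$-level rule. The following argument works for every $\Gamma\ge1$. Put $B=4m\Gamma$ and $\eta=B^{-(d-1)}$. Given empirical verdict frequencies $u$, define
$$
a_i(u)=\begin{cases}0,&u_i=0,\\ \max\{1,\ d-\lceil\log_B(\|u\|_\infty/u_i)\rceil\},&u_i>0.\end{cases}
$$
Then $a(u)\in Q_d$, and its support is the set of observed verdicts. The reasoner reports $f(a(u))$.

**Most logs are faithful.** Call $u$ *faithful* to $x$ if $x_i/2\le u_i\le2x_i$ whenever $\max\{u_i,x_i\}\ge\eta$. A failure at coordinate $i$ requires one of two events:

- $u_i\ge\max\{\eta,2x_i\}$, which has probability at most $e^{-R\eta/6}$;
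- $x_i\ge\eta$ and $u_i<x_i/2$, which has probability at most $e^{-R\eta/8}$.

Both estimates are multiplicative Chernoff bounds. So a log drawn from $x$ is unfaithful with probability at most $2me^{-R\eta/8}$.

**Faithful logs have adjacent profiles.** Let $u$ and $v$ be faithful to $\Gamma$-close distributions $x$ and $y$. By symmetry, it suffices to prove $a_i(v)\ge a_i(u)-1$ for each $i$. This is immediate if $a_i(u)\le1$. Otherwise $a_i(u)=d-j$ with $0\le j\le d-2$, and
$$u_i\ge B^{-j}/m=4\Gamma B^{-j-1}.$$
Since $B^{-j-1}\ge\eta$, faithfulness and closeness give, in turn,
$$x_i\ge2\Gamma B^{-j-1},\qquad y_i\ge2B^{-j-1},\qquad v_i\ge B^{-j-1}.$$
As $\|v\|_\infty\le1$, we get $a_i(v)\ge d-j-1$.

**Choosing $R$.** Suppose $2me^{-R\eta/8}<R/t$. If both events in Lemma 1 had probability at least $R/t$, each would contain a faithful log. Those logs have intersecting reports, which is a contradiction.

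Put $H=8/\eta=\Theta(\Gamma^{\rho-1})$ and $w=2mt/H$, and take $R=\lfloor H\ln(1+w)\rfloor+1$. Then
$$(R/H)e^{R/H}>(1+w)\ln(1+w)\ge w,$$
which is the required inequality. This $R$ has the order stated in Theorem 1. The additive 1 is absorbed because $G\ln(1+t/G)\ge\ln2$ for $G,t\ge1$. ∎

### A.2 Proof of Theorem 2

**From a rule to a map.** Let $f$ be a $d$-level rule. Given $x$, put $z=dx/\|x\|_\infty$. For $\xi\in[0,1)$, define $a^\xi_i=\lfloor z_i+\xi\rfloor$. These profiles lie in $Q_d$, are pairwise adjacent, and have support inside $\operatorname{supp}x$.

Let $g(x)$ be the distribution of $f(a^\xi)$ for uniform $\xi$. It has the required support. Replacing $z$ by $z'$ changes $a^\xi$ with probability at most $\|z-z'\|_1$, so $g$ is continuous.

**From a map to a rule.** Given $g$, let $f(a)$ be a most likely report under $g(a/\|a\|_1)$. It is acceptable, and has probability at least $1/N$, where $N=|\mathcal A([m])|$.

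The normalizations of adjacent profiles are within distance $O(m/d)$ of each other. By uniform continuity, for large $d$ the report $f(a)$ has positive probability under $g(b/\|b\|_1)$ whenever $b$ is adjacent to $a$. It therefore intersects $f(b)$.

**Undecidability.** We use a standard consequence of the unsolvability of the word problem: no algorithm decides whether a closed edge path in a finite simplicial complex is null-homotopic (see [12, 13]). We may assume the path is a simple cycle, by attaching a triangulated annulus along it and using the free boundary.

Cut the cycle at three vertices $o_1,o_2,o_3$ into arcs $P_{12},P_{23},P_{31}$, and take the barycentric subdivision $\mathcal K$. Every clique in $\mathcal K$ is a simplex, and each subdivided arc is an induced subcomplex.

Let $W$ consist of the vertices and edges of $\mathcal K$. Represent each vertex by the report consisting of that vertex and its incident edges. Two reports intersect exactly when their vertices are equal or adjacent. Define
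$$\mathcal A(\{i\})=\{o_i\},\qquad \mathcal A(\{i,j\})=V(P_{ij}),\qquad \mathcal A([3])=V(\mathcal K).$$

A map $g$ as in the theorem is now exactly a continuous map from a triangle to $\mathcal K$ that sends each corner to its $o_i$ and each side into its arc. Since the arcs are contractible, the boundary of any such map is homotopic to the cycle. Conversely, a null-homotopy of the cycle provides such a map.

The depth is therefore finite exactly when the cycle is null-homotopic. Theorem 1 completes the proof. ∎

## B Section 5 Appendix: Proving the Defenses Optimal

### B.1 Proof of Theorem 3

Being linked is symmetric, and is preserved by replacing both frequencies by their complements. Put $h=\lceil n/2\rceil$. Define $\sigma_0=0$ and $\sigma_j=\sqrt\Gamma(\sigma_{j-1}+1)$, so that $\sigma_h=\sigma$.

**Bounding $E_n$ from below.** Relative entropy dominates squared Hellinger distance, so $\mathrm{kl}(u\|x)\ge(\sqrt u-\sqrt x)^2$. If $u,v$ are $E$-linked, it follows that
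$$\sqrt v\le\sqrt\Gamma(\sqrt u+\sqrt E)+\sqrt E\le\sqrt\Gamma(\sqrt u+2\sqrt E).$$
Applying this from both ends of a chain gives $\sqrt{u_h}\le2\sigma\sqrt E$ and $\sqrt{1-u_h}\le2\sigma\sqrt E$. Hence $1\le8\sigma^2E$.

**Bounding $E_n$ from above.** Set $u_0=0$, and for $1\le j\le h$ set
$$u_j=\min\left\{\tfrac12,\ \frac{\sigma_j^2}{\sigma^2}\right\},\qquad x_j=\min\left\{\tfrac12,\ \frac{(\sigma_{j-1}+1)^2}{\sigma^2}\right\}.$$
Then $u_{j-1}\le x_j\le u_j\le\min\{1/2,\Gamma x_j\}$. Also $(1-x_j)/(1-u_j)\le u_j/x_j$, so $x_j$ and $u_j$ are $\Gamma$-close as Bernoulli parameters. Bounding relative entropy by $\chi^2$-divergence,
$$\mathrm{kl}(u_{j-1}\|x_j)\le\frac{(x_j-u_{j-1})^2}{x_j(1-x_j)}\le8(\sqrt{x_j}-\sqrt{u_{j-1}})^2\le\frac8{\sigma^2}.$$
So consecutive terms are $(8/\sigma^2)$-linked.

If $n=2h$, reflect the chain about $u_h=1/2$. If $n=2h-1$, note that $x_h=\min\{1/2,1/\Gamma\}$ is $\Gamma$-close to $1-x_h$. This links $u_{h-1}$ to $1-u_{h-1}$, and we again finish by reflection. Thus $E_n\le8/\sigma^2$.

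**Algorithm 1 meets the standard.** Fix $0<E<E_n$. The maxima in step 1 exist by compactness and lower semicontinuity of relative entropy. Every frequency is linked to itself, and every frequency below 1 is linked to a larger one. Since $E<E_n$, the algorithm's thresholds satisfy
$$0=u_0<u_1<\dots<u_n<1.$$

Both conditions in step 3 persist as $s$ increases. The functions involved are right-continuous step functions, so the least values are attained. The condition for $U$ implies the condition for $L$, so $L\le U$. If $L+1/n<1$, then
$$F(L+1/n)\le F(L)<u_{j(L)}=u_{j(L+1/n)-1}.$$
So $U\le L+1/n$ in all cases. Finally, $F=1$ below the smallest score and $F=0$ from the largest score onward. Hence $[L,U]$ lies in the observed range.

**Algorithm 1 is non-deceptive.** Let $R>\ln(4t)/E$, and suppose the condition of Lemma 1 holds. Draw independent intervals $[L,U]$ and $[L',U']$, conditioned respectively on its two events. They are disjoint, so after possibly exchanging their roles we have $\mathbb P(U<L')\ge1/2$.

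Let $s$ be least with $\mathbb P(U\le s)\ge1/4$. Then $\mathbb P(U<s)\le1/4$, so $\mathbb P(L'>s)\ge1/4$. In particular, $s<1$. Without the conditioning, each of the events $U\le s$ and $L'>s$ has probability at least $R/(4t)>e^{-RE}$.

Let $j=j(s)$, and let $x,y$ be the probabilities that one score exceeds $s$ under the two hyper-HPs. These Bernoulli parameters are $\Gamma$-close, and step 3 gives
$$\mathbb P(\mathrm{Bin}(R,x)\le Ru_{j-1})>e^{-RE},\qquad \mathbb P(\mathrm{Bin}(R,y)\ge Ru_j)>e^{-RE}.\tag{2}$$
Put $x'=\max\{x,u_{j-1}\}$ and $y'=\max\{y,x'\}$. Either $x'=y'$ or $x\le x'\le y'=y$, so these are also $\Gamma$-close.

The first inequality in (2) and the Chernoff bound give $\mathrm{kl}(u_{j-1}\|x')\le E$. Thus $y'$ is linked to $u_{j-1}$, and so $y'\le u_j$. The second inequality in (2) remains true with $y'$ in place of $y$, so the Chernoff bound gives $\mathrm{kl}(u_j\|y')<E$.

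As $0<u_j<1$, this forces $0<y'<1$. By continuity, some $v>u_j$ has $\mathrm{kl}(v\|y')\le E$. That $v$ is linked to $u_{j-1}$, contradicting the choice of $u_j$. Hence $\limsup_{t\to\infty}R^*/\ln t\le1/E_n$.

**No reasoner does better.** Fix $E_n<E'<E$, and put $R=\lfloor(\ln t)/E\rfloor$. Suppose $R^*\le R$. By ignoring surplus rounds, we obtain a $t$-non-deceptive reasoner with exactly $R$ rounds.

Take an $E'$-linked chain $0=u_0,\dots,u_n=1$, with parameters $x_j,y_j$ witnessing its $j$th link. Use scores in $\{0,1\}$, and put $k_j=\lfloor Ru_j\rfloor$. We use the standard bound
$$\mathbb P(\mathrm{Bin}(R,x)=k)\ge\frac{e^{-R\,\mathrm{kl}(k/R\|x)}}{R+1}.$$
It shows that count $k_{j-1}$ under $x_j$, and count $k_j$ under $y_j$, each have probability at least $e^{-R(E'+o(1))}$. (If a parameter is 0 or 1, the corresponding count is certain.) Since $R/t\le Re^{-RE}$, all these probabilities exceed $2R/t$ for large $t$.

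Conditional on the count, the distribution of the report does not depend on the Bernoulli parameter. Let $\ell_j$ be a median of its lower endpoint given count $k_j$. Set $s_1=0$, and $s_j=\ell_{j-1}+1/n$ for $j\ge2$.

Under $x_j$, the upper endpoint is at most $s_j$ with probability at least $R/t$. For $j=1$, this holds because an all-zero log forces the report $\{0\}$. Under $y_j$, the lower endpoint is at least $\ell_j$ with probability at least $R/t$. Lemma 1 therefore requires $\ell_j\le s_j$.

By induction, $\ell_n\le(n-1)/n$. But $k_n=R$ forces the report $\{1\}$, so $\ell_n=1$. This contradiction proves $\liminf_{t\to\infty}R^*/\ln t\ge1/E_n$. ∎

### B.2 Proof of Theorem 4

One level never suffices, because the unit vectors in $Q_1$ are adjacent and force different singleton reports. We prove three further claims.

**Two levels do not suffice when $k<m/4$.** Split $[m]$ into sets $I,J$ of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. For $i\in I$, let $a^i$ equal 2 at $i$, 1 on $J$, and 0 elsewhere. For $j\in J$, let $b^j$ equal 2 at $j$, 1 on $I$, and 0 elsewhere.

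Every $a^i$ is adjacent to every $b^j$, and their supports meet in $\{i,j\}$. A rule must therefore have $j\in f(a^i)$ or $i\in f(b^j)$ for every pair. Counting pairs gives
$$(m^2-1)/4\le|I||J|\le km,$$
which is false when $m\ge4k+1$.

**Three levels suffice when $k\ge\sqrt{2m}$.** We adapt the triangular crumbling-wall quorum system [16]. Since $m\le k(k+1)/2$, we can arrange the algorithms in $k$ rows, with at most $j$ algorithms in row $j$.

Given $a\in Q_3$, choose a row $j_a$ containing an algorithm of level 3. Report every algorithm of positive level in that row. From each later row that meets $\operatorname{supp}a$, add one algorithm of highest level. The report has size at most $j_a+(k-j_a)=k$.

Let $a,b$ be adjacent, with $j_a\ge j_b$. Row $j_a$ contains an algorithm of $b$-level at least 2, and $f(b)$ includes such an algorithm. Its $a$-level is at least 1, so it also belongs to $f(a)$.

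**Two levels suffice when $k\ge m/4+7m^{2/3}$.** We give every algorithm its own priority order on the others. Put $D=\lceil m^{2/3}\rceil$. For $i<j$, draw $\theta_{ij}$ independently and uniformly from $[0,1]$. Set $\theta_{ji}=1-\theta_{ij}$ and $\theta_{ii}=1/2$.

Call $j$ *exceptional* for $T\subseteq[m]$ if
$$\sup_{s\in[0,1]}\Big|\,|\{e\in T:\theta_{je}\le s\}|-s|T|\,\Big|>2D.$$
We claim that, with probability tending to 1, both of the following hold:

1. Every $T\subseteq[m]$ has fewer than $D$ exceptional indices.
2. For all $i\ne j$, the set $C_{ij}=\{e:\theta_{ie}\le\theta_{ij},\ \theta_{je}\le\theta_{ji}\}$ has size at most $m/4+D+2$.

For property 1, fix $T$ and a set $J$ of $D$ indices. If $j\in J$ is exceptional for $T$, its discrepancy on $T\setminus J$ exceeds $D$. The variables $\theta_{je}$ with $j\in J$ and $e\notin J$ are independent and uniform.

The Dvoretzky–Kiefer–Wolfowitz inequality [17] states that the empirical distribution function of $p$ independent, identically distributed samples deviates by more than $\varepsilon$ somewhere with probability at most $2e^{-2p\varepsilon^2}$. So all members of $J$ are exceptional with probability at most $(2e^{-2D^2/m})^D$. A union bound over $T$ and $J$ gives failure probability at most $4^m2^De^{-2m}\to0$.

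For property 2, condition on $\theta_{ij}=s$. Each $e\notin\{i,j\}$ belongs to $C_{ij}$ independently, with probability $s(1-s)\le1/4$. Hoeffding's inequality and a union bound give failure probability at most $m^2e^{-2D^2/m}\to0$.

Fix an array with both properties, and put $k_0=\lfloor m/4\rfloor+5D+3$. Given $a\in Q_2$, choose a *leader* $i$ with $a_i=2$. Let $T_a$ consist of the $k_0$ members $e$ of $\operatorname{supp}a$ with smallest $\theta_{ie}$, or of the whole support if it is smaller. Define
$$f(a)=\{i\}\ \cup\ T_a\ \cup\ \{j\in\operatorname{supp}a:\ j\text{ is exceptional for }T_a\}.$$
By property 1, its size is at most $k_0+D$, which is at most $m/4+7m^{2/3}$ for large $m$.

Let $a,b$ be adjacent, with leaders $i,j$. Both leaders lie in both supports. If $j\in f(a)$ or $i\in f(b)$, the reports intersect, so assume neither holds. Then $i\ne j$ and $|T_a|=|T_b|=k_0$.

Every $e\in T_a$ satisfies $\theta_{ie}\le\theta_{ij}$, and $j$ is not exceptional for $T_a$. The corresponding statements hold for $T_b$. Hence
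$$|T_a\cap C_{ij}|\ge\theta_{ji}k_0-2D,\qquad |T_b\cap C_{ij}|\ge\theta_{ij}k_0-2D.$$
The right-hand sides sum to $k_0-4D>m/4+D+2\ge|C_{ij}|$. So $T_a$ and $T_b$ intersect, and $f$ is a 2-level rule.

This establishes both depths. The costs follow from Theorem 1. ∎

### B.3 Proof of Proposition 5

Depth 1 is trivial, so assume $\rho\ge2$. Take the reasoner of Appendix A.1 for likelihood ratio 1, with its value of $\eta$. Choose $R_0=O(\ln(2t))$ such that $2me^{-R_0\eta/8}<1/(2t)$.

Run $R=\lceil2\Gamma R_0\rceil$ rounds and apply rejection sampling: keep a round with HP $\lambda$ with probability $\Gamma^{-1}(d\mu_0/d\mu)(\lambda)$. Each round is kept with probability $1/\Gamma$. The kept HPs are independent draws from $\mu_0$, whatever $\mu$ is.

Apply the reasoner to the first $R_0$ kept rounds. If there are too few, give any acceptable report. By a Chernoff bound, this fallback has probability at most $e^{-R_0/4}<1/(2t)$.

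Outside an event of probability less than $1/t\le R/t$, the selected rounds are therefore faithful to one fixed verdict distribution. All reports from such logs intersect one another, so Lemma 1 gives $t$-non-deception. ∎
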